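\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\textbf{Recurrence, transience and stable limits for an $(\infty,1)$ random walk in a random environment}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a random walk in an i.i.d. random environment on $\mathbb Z$ whose right jumps have size $1$ and probability bounded below, and whose left jumps have tails uniformly comparable to $k^{-a}$, $a>1$. We give a necessary and sufficient condition for recurrence and find the order of the displacement in every transient case. If $a\ge 3/2$, the walk is recurrent only when the local drift vanishes at every site, so there is no Sinai regime. If $a<3/2$, suitably centered weakly disordered environments are recurrent. For $a<3/2$ and exact power tails, every recurrent walk satisfies a quenched $a$-stable invariance principle, except possibly at one value of an explicit disorder parameter. For all $a>1$, transience to the left implies nonzero speed, while transience to the right implies $X_t\ge t^{1/a+o(1)}$. When the bias is varied, this last bound is attained at the critical point, unless the critical walk is recurrent.
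\end{abstract}

\section{Introduction}

One-dimensional random walks in random environments (RWRE) with bounded jumps are well understood; see \cite{ze} for a survey. The sign of a Lyapunov exponent gives the direction of escape \cite{so,key}. When that exponent vanishes the walk is recurrent and, unless it is a martingale, lives on the scale $(\log t)^2$ \cite{si,bg}. On either side of this point the nearest neighbor walk moves like $t^\kappa$ with $\kappa$ small \cite{kks}. Among non-reversible models the most explicit is the $(L,1)$ walk, which jumps by at most $L$ to the left and by $1$ to the right. Wang and Zhang \cite{wz} used the multitype branching process in its path to estimate the parameter of a ballistic environment.

Much less is known for unbounded jumps. Andjel \cite{an} proved a zero-one law under exponential tails. For polynomial tails, Comets and Popov \cite{cp} obtained a law of large numbers under a uniform transience assumption which excludes traps, and Chen et al. \cite{cckw} obtained invariance principles in environments without drift. Fogedby \cite{fo} predicted that a weak quenched random force is irrelevant for L\'evy flights of index $a$ above dimension $2a-2$. In dimension one this means $a<3/2$.

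In this paper we take $L=\infty$ in the model of \cite{wz}, with left tails of order $k^{-a}$, and determine the phase diagram. It differs from the bounded case however large $a$ is. Suppose that $a\ge3/2$, and increase the bias to the left in an environment that no bias makes driftless. The walk first moves to the right like a power of $t$. At the critical bias it still tends to $+\infty$, like $t^{1/a+o(1)}$. Immediately afterwards it has negative speed. It is never recurrent. For $a<3/2$, recurrence with a random drift is possible. Under exact tail asymptotics, and apart from one borderline case, it then comes with a stable scaling limit instead of Sinai's localization. So the threshold $3/2$ is the correct one for these one-sided flights.

The products of $L\times L$ mean matrices in \cite{wz} are replaced here by a random renewal recursion. When the conditional law of a left jump is not random, its solution is the partition function of the disordered pinning model. A different link between pinning and RWRE, through sparse environments, was found by Poisat \cite{po}. For pinning, $3/2$ is the known threshold for a shift of the critical point at weak disorder \cite{al,dglt,bl}, and Mourrat \cite{mo} proved that the partition functions are summable in the interior of the delocalized phase. Even in this special case those results do not decide recurrence, which is a question about the critical point itself.

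We do not use those results, but we borrow ideas from polymer models. Lemma \ref{gap} is a rare stretch argument as in \cite{bog,gt}. The martingale $B_n$ is the analogue of the one in \cite{la}, and the finite size criterion in the proof of Theorem \ref{t3} is of the type used in \cite{dglt}. In the case $m=1$ below we follow the plan of Junk and Lacoin \cite{jl1,jl2} for directed polymers: compare a martingale with point-to-point weights, concatenate high peaks, and detect them in a size-biased environment. We obtain the comparisons from Lenglart's inequality.

The paper is organized as follows. Section \ref{s2} contains the model and the results. In Section \ref{s3} we express the behavior of the walk through the renewal recursion and study its growth. Section \ref{s4} treats the case in which the mean recursion is critical. The classification is proved in Section \ref{s5} and the stable limit in Section \ref{s6}.

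\section{Model and main results}\label{s2}
\subsection{$(\infty,1)$ RWRE and its preliminaries}

For $x\in\mathbb Z$, let $\omega_x$ be a probability measure on $\{1,-1,-2,\dots\}$ with $\omega_x(1)>0$. Under $\PP$ the $\omega_x$ are i.i.d. with law $\nu$. We write $(\vartheta^x\omega)_y=\omega_{x+y}$. Under the quenched law $P^x_\omega$, $\{X_t\}$ is the Markov chain started at $x$ which steps from $y$ to $y+e$ with probability $\omega_y(e)$. Put $P_\omega=P_\omega^0$, and let $\mathbf P=\int P_\omega\,\PP(d\omega)$ be the annealed law. For $k\ge1$ set
$$\rho_x(k)=\frac{\sum_{j\ge k}\omega_x(-j)}{\omega_x(1)},\qquad r_x=\sum_{k\ge1}\rho_x(k),\qquad K(k)=\E\rho_0(k),\qquad m=\E r_0 .$$
The local drift at $x$ is $\omega_x(1)(1-r_x)$. We call the environment \emph{balanced} if it vanishes $\PP$-a.s., that is, if $r_0=1$ a.s. The following condition is assumed throughout.

\medskip
\noindent{\bf (C1)} {\it There are $a>1$ and $0<c_0\le C_0<\infty$ such that $\PP$-a.s., $c_0k^{-a}\le\rho_0(k)\le C_0k^{-a}$ for all $k\ge1$.}
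\medskip

Then $\omega_x(1)=1/(1+\rho_x(1))$ is bounded below, the mean size of a step is bounded, and the chain is irreducible. The letters $c,C$ denote positive constants which may change from line to line.

Set $Z(x,y)=0$ for $y<x$, $Z(x,x)=1$, and for $y>x$,
\begin{equation}\label{rec}
Z(x,y)=\sum_{k\ge1}\rho_y(k)Z(x,y-k)=\sum_{j\ge1}\ \sum_{x=x_0<\dots<x_j=y}\ \prod_{i=1}^j\rho_{x_i}(x_i-x_{i-1}).
\end{equation}
This is a function of $\omega_{x+1},\dots,\omega_y$. For jumps bounded by $2$, (\ref{rec}) is the recursion given by the $2\times2$ companion matrices of \cite{wz}. Write
$$Z_n=Z(0,n),\qquad M_n=\max_{0\le j\le n}Z_j,\qquad M=\sup_nZ_n .$$
For $x<y<z$ and $n\ge1$ we have
\begin{equation}\label{basic}
Z(x,z)\ge Z(x,y)Z(y,z),\qquad Z(x,y)\ge c_0(y-x)^{-a},\qquad M_n\le CM_{n-1}.
\end{equation}
By Kingman's theorem, $\PP$-a.s.,
\begin{equation}\label{gam}
\gamma:=\lim_{n\to\infty}\frac1n\log Z_n=\sup_{n\ge1}\frac1n\E\log Z_n\in[0,\infty).
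\end{equation}
Thus the Lyapunov exponent is never negative, and its sign cannot serve as a recurrence criterion. We use instead
$$\kappa:=\inf_{R>1}\frac{-\log\PP(M>R)}{\log R}\in[0,\infty].$$
By Lemma \ref{peak}, the infimum is also the limit as $R\to\infty$. So $\kappa$ is the analogue of the exponent of Kesten, Kozlov and Spitzer \cite{kks}.

\subsection{Classification and limit theorem}

\begin{theorem}[Classification]\label{t1}
Assume (C1). Then either $\kappa=0$ or $\kappa\ge1/a$. Moreover:
\begin{itemize}
\item[(i)] If $\kappa=0$, then $X_t/t$ converges $\mathbf P$-a.s. to a strictly negative constant.
\item[(ii)] If $m=1$ and $\kappa>1$, then $\{X_t\}$ is recurrent for $\PP$-a.e. $\omega$.
\item[(iii)] In all other cases, $\mathbf P$-a.s., $X_t\to+\infty$,
$$\lim_{t\to\infty}\frac{\log X_t}{\log t}=\kappa\wedge1\quad\text{and}\quad\lim_{t\to\infty}\frac{X_t}t=\frac{(1-m)^+}{\E[1/\omega_0(1)]}.$$
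\end{itemize}
\end{theorem}

In general $\kappa$ is not explicit, but the next theorem does not involve it. For a sequence $f$ write $\hat f(z)=\sum_kf(k)z^k$. When $m=1$, we measure the strength of the disorder by
$$\sigma^2:=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\E|\hat\rho_0(e^{iy})-\hat K(e^{iy})|^2}{|1-\hat K(e^{iy})|^2}\,dy .$$

\begin{theorem}[The threshold $3/2$]\label{t2}
Assume (C1).
\begin{itemize}
\item[(i)] If $a\ge3/2$, the walk is recurrent if and only if the environment is balanced.
\item[(ii)] If $a<3/2$, $m=1$ and $\sigma\le1$, the walk is recurrent.
\end{itemize}
\end{theorem}

\begin{remark}
Let $a<3/2$ and $m=1$. Then $|1-\hat K(e^{iy})|^{-2}$ is integrable (see Lemma \ref{four}). So (ii) applies whenever $|\rho_0(k)/K(k)-1|\le\varepsilon$ for all $k$, with $\varepsilon=\varepsilon(K)>0$ small. Strong disorder, on the other hand, gives transience. Indeed, if $\sum_k\E[\rho_0(k)\log\rho_0(k)]>0$, then $\sum_k\E\rho_0(k)^s>1$ for every $s>1$ by convexity. Since $\E Z_n^s\ge\sum_k\E\rho_0(k)^s\,\E Z_{n-k}^s$, the sequence $\E Z_n^s$ is unbounded. Hence $\kappa\le1$.
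\end{remark}

Next we consider a parametric environment. For $\lambda>0$, let $\nu_\lambda$ be obtained from $\nu$ by multiplying the probabilities of all left jumps by $\lambda$ and normalizing. This replaces $\rho_x$ by $\lambda\rho_x$. In the next statement $m$ and $r_0$ refer to $\nu$.

\begin{theorem}[The critical point]\label{t3}
Assume (C1). There is $\lambda_c\in[1/m,\infty)$ such that the walk under $\nu_\lambda$ tends to $+\infty$ for $\lambda<\lambda_c$ and has strictly negative speed for $\lambda>\lambda_c$. At $\lambda=\lambda_c$, either the walk is recurrent and $\lambda_c=1/m$, or
\begin{equation}\label{jump}
X_t\to+\infty\quad\text{and}\quad\lim_{t\to\infty}\frac{\log X_t}{\log t}=\frac1a\qquad\text{a.s.}
\end{equation}
If $a\ge3/2$ and $r_0$ is not a.s. constant, then (\ref{jump}) holds.
\end{theorem}

For the scaling limit we need exact tails.

\medskip
\noindent{\bf (C2)} {\it The limit $\xi:=\lim_{k\to\infty}k^a\rho_0(k)$, which may be random, exists $\PP$-a.s.}

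\begin{theorem}[Quenched stable limit]\label{t4}
Assume (C1) and (C2) with $a<3/2$. Suppose that the walk is recurrent and that $\sigma\ne1$. Then for $\PP$-a.e. $\omega$, under $P_\omega$, the process $(n^{-1/a}X_{\lfloor nt\rfloor})_{t\ge0}$ converges in law, in the Skorokhod $J_1$ topology, to the centered $a$-stable L\'evy process with L\'evy measure
$$\Pi(dz)=\frac{\E\xi}{\E[1/\omega_0(1)]}\,a|z|^{-1-a}\mathbf 1_{\{z<0\}}\,dz .$$
\end{theorem}

For $a<3/2$, $m=1$ and $\sigma=1$ the walk is recurrent, but we do not identify its scaling limit.

\section{A renewal recursion in the path of $(\infty,1)$ RWRE}\label{s3}
\subsection{Exit probabilities and occupation times}

Put
$$W(b,x)=\sum_{b\le y<x}Z(b,y),\qquad W(b)=W(b,\infty),\qquad W=W(0).$$
By (\ref{rec}), $\E W=\sum_{j\ge0}m^j$. Also $W(0)=1+\sum_{k\ge1}\rho_k(k)W(k)$, and each $\rho_x(\cdot)$ is nonincreasing. Therefore $\rho_1(1)W(1)\le W(0)\le(1+\rho_1(1))W(1)$. So the event $\{W<\infty\}$ is shift invariant and has probability $0$ or $1$.

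Let $T_n$ and $H_b$ be the first times $t\ge0$ at which $X_t=n$ and $X_t\le b$, respectively. Let $G_n(x,b)$ be the $P^x_\omega$-mean number of visits to $b$ before $T_n$, and $G(x,b)$ the mean total number of visits.

\begin{lemma}\label{scale}
We have
\begin{align}
P^x_\omega(T_n<H_b)&=W(b,x)/W(b,n),&&b<x<n,\label{exit}\\
\omega_b(1)G_n(x,b)&=W(b,n)P_\omega^x(T_n<\infty)-W(b,x),&&b,x<n.\label{green}
\end{align}
\end{lemma}
\begin{proof}
For a nondecreasing $f$ with increments $\nabla f(y)=f(y+1)-f(y)$, summation by parts gives
\begin{equation}\label{gen}
E^y_\omega f(X_1)-f(y)=\omega_y(1)\Big(\nabla f(y)-\sum_{k\ge1}\rho_y(k)\nabla f(y-k)\Big).
\end{equation}
For $f=W(b,\cdot)$ the right side is $\omega_b(1)\mathbf 1_{\{y=b\}}$. This $f$ vanishes on $(-\infty,b]$ and is bounded on $(-\infty,n]$. Since $\omega_y(1)$ is bounded below, $X_t\to-\infty$ a.s. on $\{T_n=\infty\}$. Both formulas now follow by optional stopping.
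\end{proof}

The environment seen from the walk, $\bar\omega_t=\vartheta^{X_t}\omega$, is a Markov chain. It acts on densities with respect to $\PP$ through the $L^1$ contraction
$$\mathcal R f(\omega)=\sum_e\omega_{-e}(e)f(\vartheta^{-e}\omega).$$
The next lemma is a standard argument of Kozlov \cite{ko}.

\begin{lemma}\label{koz}
Let $f\ge0$, $\E f=1$ and $\mathcal Rf=f$. Then $f>0$ a.s., and the sequence $(\bar\omega_t,X_{t+1}-X_t)_{t\ge0}$ is stationary and ergodic under $\int P_\omega\,f(\omega)\PP(d\omega)$.
\end{lemma}
\begin{proof}
Since $f(\omega)\ge\omega_{-1}(1)f(\vartheta^{-1}\omega)$, the set $\{f>0\}$ is a.s. shift invariant, so it has full measure. Stationarity is clear. Let $A$ be an invariant event and $\psi(\omega)=P_\omega(A)$. Then $\psi(\bar\omega_t)$ is a bounded stationary martingale converging to $\mathbf 1_A$, hence it is constant in $t$. Thus $\psi\circ\vartheta=\psi$ a.s. So $\psi$ is constant and $A$ is trivial.
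\end{proof}

\begin{proposition}\label{crit}
If $\gamma>0$, then $X_t/t$ converges $\mathbf P$-a.s. to a strictly negative constant. If $\gamma=0$, then the walk is recurrent when $W=\infty$ a.s., and tends to $+\infty$ when $W<\infty$ a.s.
\end{proposition}
\begin{proof}
Suppose $\gamma=0$, and let $p_x=P^x_\omega(T_{x+1}<\infty)$. By (\ref{exit}),
$$p_1\cdots p_{n-1}=P^1_\omega(T_n<\infty)\ge1/W(0,n)=e^{-o(n)}.$$
The ergodic theorem gives $\E\log p_0=0$, so $\sup_tX_t=\infty$ a.s. Letting $n\to\infty$ in (\ref{exit}), we get
\begin{equation}\label{esc}
P^x_\omega(H_b=\infty)=W(b,x)/W(b).
\end{equation}
If $W=\infty$, the walk is unbounded in both directions. It skips no site on its way up, so it is recurrent. If $W<\infty$, then (\ref{esc}) tends to $1$ as $x\to\infty$. The Markov property at $T_x$ then gives $X_t\to+\infty$.

Now suppose $\gamma>0$, and fix $l$ with $\E\log Z_l>0$. By (\ref{basic}), $\log Z_n+C$ dominates a sum of $\lfloor n/l\rfloor$ independent copies of the bounded variable $\log Z_l$. Hoeffding's inequality gives $\PP(Z_n<e^{cn})\le Ce^{-cn}$. As $Z_n\ge c_0n^{-a}$ always, the variable $\Lambda=\sum_{y<0}1/Z(y,0)$ is integrable. For $b<0<n$, (\ref{basic}) gives
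$$W(b,0)\le\Lambda Z(b,0),\qquad W(b,n)\ge Z(b,0)W(0,n).$$
Letting $b\to-\infty$ in (\ref{exit}), we obtain $P_\omega(T_n<\infty)\le\Lambda/W(0,n)$. Hence $\sup_tX_t<\infty$ a.s. Moreover (\ref{green}) yields $\omega_0(1)G(0,0)\le\Lambda$, so $\E G(0,0)<\infty$.

Put $f_N=(2N+1)^{-1}\sum_{|x|\le N}G(x,0)$, so that $f_N\le G(0,0)$. Since $\mathbf E|X_t|\le Ct$,
\begin{equation}\label{occ}
c\le\E f_N=\frac{\mathbf E\,\#\{t:|X_t|\le N\}}{2N+1}\le\E G(0,0).
\end{equation}
We have
\begin{align*}
(2N+1)f_N&=1+\sum_e\omega_{-e}(e)\sum_{|x|\le N}G(x,-e),\\
(2N+1)\mathcal Rf_N&=\sum_e\omega_{-e}(e)\sum_{|x|\le N}G(x-e,-e).
\end{align*}
The inner sums differ by at most $2|e|G(-e,-e)$. Hence $\E|\mathcal Rf_N-f_N|\le C/N$. The $f_N$ are uniformly integrable, so they have a weak limit point in $L^1$. It is nonzero by (\ref{occ}), and it is fixed by $\mathcal R$. By Lemma \ref{koz}, $X_t/t$ converges a.s. to a constant $v$, and $v\le0$. If $v=0$, then $\#\{t:|X_t|\le N\}/N\to\infty$ a.s. By Fatou's lemma this contradicts (\ref{occ}).
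\end{proof}

\subsection{The exponent $\kappa$}

Let $\F_n=\sigma(\omega_1,\dots,\omega_n)$. We also need the backward quantities $Z_n^-=Z(-n,0)$, $M_n^-=\max_{0\le j\le n}Z_j^-$ and $M^-=\sup_nZ^-_n$. The first two are adapted to $\F_n^-=\sigma(\omega_x:-n<x\le0)$. Decomposing (\ref{rec}) by its first step gives
\begin{equation}\label{back}
Z_n^-=\sum_{0\le j<n}\rho_{-j}(n-j)Z_j^-,\qquad n\ge1,
\end{equation}
so that $M_n^-\le CM_{n-1}^-$.

\begin{lemma}\label{peak}
For $R>1$, both $\PP(M>R)$ and $\PP(M^->R)$ are at most $R^{-\kappa}$. If $s>\kappa$, there is $C$ such that, for all large $R$,
\begin{equation}\label{low}
\PP(M_\ell>R)\ge R^{-s},\qquad\text{where }\ell=\lceil C\log R\rceil .
\end{equation}
\end{lemma}
\begin{proof}
The bound on $M$ is the definition of $\kappa$. Stop at the first $n$ with $Z_n>R$ and use (\ref{basic}). By induction,
\begin{equation}\label{chain}
\PP(M_{jl}>R^j)\ge\PP(M_l>R)^j,\qquad j,l\ge1.
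\end{equation}
The same holds for $M^-$. Since $Z_n^-$ and $Z_n$ have the same law, a union bound gives $\PP(M_l^->R)^j\le(jl+1)R^{-j\kappa}$. Let $j\to\infty$ and then $l\to\infty$ to get the bound on $M^-$.

Finally take $s'\in(\kappa,s)$, and choose $R_0>1$ and $l$ with $\PP(M_l>R_0)>R_0^{-s'}$. Apply (\ref{chain}) to $R_0$ with $j=\lceil\log R/\log R_0\rceil$. This gives $\PP(M_{jl}>R)\ge(R_0R)^{-s'}$, and (\ref{low}) follows.
\end{proof}

\begin{lemma}\label{gap}
The conditions $\kappa<1/a$, $\gamma>0$ and $\kappa=0$ are equivalent.
\end{lemma}
\begin{proof}
If $\gamma>0$, then $M=\infty$ a.s. and $\kappa=0$. It remains to show that $\kappa<1/a$ implies $\gamma>0$. Take $s\in(\kappa,1/a)$ and $R,\ell$ as in (\ref{low}). Call $i\ge1$ good if $Z(i(\ell+1),y)>R$ for some $y\le i(\ell+1)+\ell$. The indices are good independently, with a common probability $q\ge R^{-s}$. Let $i_1<i_2<\cdots$ be the good indices, $y_1<y_2<\cdots$ corresponding sites $y$, and $i_0=0$. Joining the good stretches by single steps in (\ref{rec}) gives
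$$Z_{y_N}\ge\prod_{j=1}^Nc_0\big((\ell+1)(i_j-i_{j-1})\big)^{-a}R .$$
By the law of large numbers and Jensen's inequality,
$$\liminf_{N\to\infty}\frac1N\log Z_{y_N}\ge(1-as)\log R-a\log(\ell+1)+\log c_0 .$$
This is positive for large $R$. Since $y_N/N\to(\ell+1)/q$, we get $\gamma>0$.
\end{proof}

\subsection{The case $m\neq1$}

We use Lenglart's inequality \cite{le} in the following form.

\begin{lemma}\label{leng}
Let $(U_n)_{n\ge0}$ be nonnegative and adapted. Let $(A_n)_{n\ge0}$ be nonnegative, nondecreasing and predictable, with $A_0$ constant. If $\E U_\tau\le\E A_\tau$ for all bounded stopping times $\tau$, then $\E\sup_nU_n^q\le\frac{2-q}{1-q}\E A_\infty^q$ for $0<q<1$.
\end{lemma}
\begin{proof}
Stopping at the first $n$ with $U_n>R$ or $A_{n+1}>R$ gives
$$\PP(\sup_nU_n>R)\le\PP(A_\infty>R)+R^{-1}\E[A_\infty\wedge R].$$
Integrate against $qR^{q-1}dR$.
\end{proof}

In the applications we replace $M_n$ by its predictable upper bound $CM_{n-1}$, with $M_{-1}=1$. We do the same for $M_n^-$.

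\begin{proposition}\label{off}
If $m\ne1$, then $\E W^q<\infty$ for $0<q<\kappa\wedge1$.
\end{proposition}
\begin{proof}
If $m<1$, then $\E W<\infty$. Let $m>1$, and choose $l$ with $m_l:=\sum_{k\le l}K(k)>1$. Put $S_n=\sum_{j\le n}Z_j$. For $n\ge1$ we have $\E[Z_n|\F_{n-1}]=\sum_kK(k)Z_{n-k}$. So for a bounded stopping time $\tau$,
$$\E S_\tau=1+\sum_{k\ge1}K(k)\E S_{\tau-k}\ge m_l\,(\E S_\tau-l\,\E M_\tau).$$
Hence $\E S_\tau\le C\,\E M_\tau$. By Lemma \ref{leng}, $\E W^q\le C\,\E M^q$, which is finite by Lemma \ref{peak}.
\end{proof}

\section{The case $m=1$}\label{s4}

Throughout this section $m=1$. Then $K$ is a probability measure, and $u(n)=\E Z_n\le1$ is its renewal sequence, with $\hat u=1/(1-\hat K)$.

\subsection{Two martingales}

For $n\ge1$, define centered elements of $L^2(\nu)$ and their variances by
$$\varphi_n(\omega_x)=\sum_{k=1}^n(\rho_x(k)-K(k))\,u(n-k),\qquad g(n)=\|\varphi_n\|^2 .$$

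\begin{lemma}\label{four}
If $a\ge3/2$ and the environment is not balanced, then $\sum_ng(n)=\infty$. If $a<3/2$, then $\sum_nu(n)^2<\infty$ and $\sum_ng(n)=\sigma^2<\infty$.
\end{lemma}
\begin{proof}
By Parseval's identity, for $0<z<1$,
$$\sum_ng(n)z^{2n}=\frac1{2\pi}\int_{-\pi}^\pi\frac{\E|\hat\rho_0(ze^{iy})-\hat K(ze^{iy})|^2}{|1-\hat K(ze^{iy})|^2}\,dy .$$
Fatou's lemma gives $\sum_ng(n)\ge\sigma^2$. If $a\ge3/2$, then
$$|1-\hat K(e^{iy})|\le\sum_kK(k)(2\wedge k|y|)\le C|y|^{1/2}.$$
The numerator in the definition of $\sigma^2$ tends to $\Var r_0$ as $y\to0$. So $\sigma=\infty$ if $\Var r_0>0$. If $a<3/2$, then for $0<z\le1$ and $|y|\le\pi$,
$$\operatorname{Re}(1-\hat K(ze^{iy}))\ge\frac12\sum_kK(k)(1-\cos ky)\ge c|y|^{a-1}.$$
As $|y|^{2-2a}$ is integrable, the remaining claims follow from Parseval's identity and dominated convergence.
\end{proof}

Put $\Delta_0=1$ and $\Delta_n=\sum_k(\rho_n(k)-K(k))Z_{n-k}$ for $n\ge1$. Then $Z=K*Z+\Delta$, and so $Z=u*\Delta$. Define
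\begin{align}
B_n&:=\sum_{j=0}^n\Delta_j=\sum_{j=0}^nZ_j\sum_{k>n-j}K(k),\label{B}\\
D_n&:=1+\sum_{j=0}^{n-1}(r_{-j}-1)Z_j^-=\sum_{j=0}^{n-1}Z_j^-\sum_{k\ge n-j}\rho_{-j}(k).\label{D}
\end{align}
The last equality holds for $n\ge1$, by induction from (\ref{back}). Thus $B_n$ and $D_n$ are nonnegative martingales of mean one, for $\F_n$ and $\F_n^-$ respectively. Since $B_n\ge Z_n$, Doob's inequality gives $\kappa\ge1$.

\begin{lemma}\label{mart}
\begin{itemize}
\item[(i)] If $a<3/2$ and $\sigma<1$, then $B_n$ and $D_n$ are bounded in $L^2$.
\item[(ii)] If $\sum_ng(n)>1$, they are bounded in $L^p$ for $0<p<\kappa\wedge2$.
\item[(iii)] If $\sum_ng(n)=\infty$, then $\kappa=1$.
\end{itemize}
\end{lemma}
\begin{proof}
We treat the two martingales together. For $B$, let $V_n$ be the $\F_n$-measurable element of $L^2(\nu)$ given by
$$V_n=\sum_{k\ge1}Z_{n+1-k}\,(\rho(k)-K(k))=\varphi_{n+1}+\sum_{j=0}^{n-1}\Delta_{j+1}\varphi_{n-j}.$$
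Here $\rho(k)$ is viewed as a function of a one-site environment, so that $\Delta_{n+1}=V_n(\omega_{n+1})$. For $D$, let $V_n$ be the real number
$$V_n=Z_n^-=u(n)+\sum_{j=0}^{n-1}Z_j^-\varphi_{n-j}(\omega_{-j}).$$
This identity follows from (\ref{back}) by writing $\rho=K+(\rho-K)$ and convolving with $u$. For $D$, read $\F^-$ and $M^-$ in place of $\F$ and $M$ below.

In both cases $\|V_n\|\le CM_n$ and $V_n=\E V_n+\sum_{j<n}\eta_{j,n}$, where $\eta_{j,n}$ is $\F_{j+1}$-measurable and
$$\E[\eta_{j,n}|\F_j]=0,\qquad\E[\|\eta_{j,n}\|^2|\F_j]=g(n-j)\|V_j\|^2 .$$
The predictable quadratic variation of the martingale is a constant multiple of $Q_n=\sum_{j<n}\|V_j\|^2$.

(i) By orthogonality, $\E Q_n\le\sum_j\|\E V_j\|^2+\sigma^2\,\E Q_n$. The sum is finite by Lemma \ref{four}. Hence $\E Q_\infty<\infty$.

(ii) Choose $l$ with $g_l:=\sum_{n\le l}g(n)>1$. Let $\tau$ be a bounded stopping time, and put $V_n^\tau=\E V_n+\sum_{j<n\wedge\tau}\eta_{j,n}$. The event $\{\tau>n-l\}$ belongs to $\F_{(n-l)^+}$, and it contains $\{\tau>j\}$ for $j\ge n-l$. So orthogonality gives
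$$\E\big[\|V_n^\tau\|^2;\,n<\tau+l\big]\ge\sum_{j=(n-l)^+}^{n-1}g(n-j)\,\E\big[\|V_j\|^2;\,j<\tau\big].$$
For $n<\tau$ we have $V_n^\tau=V_n$. For $\tau\le n<\tau+l$ we have $V_n^\tau=\E[V_n|\F_\tau]$. Its norm is at most $CM_\tau$, because $M_{j+1}\le CM_j$ and $l$ is fixed. Summing over $n$, we get
$$\E Q_\tau+C\,\E M_\tau^2\ge g_l\,\E Q_\tau .$$
Hence $\E Q_\tau\le C\,\E M_\tau^2$, and Lemma \ref{leng} gives
\begin{equation}\label{QM}
\E Q_\infty^{p/2}\le C\,\E M^p,\qquad0<p<2 .
\end{equation}
The right side is finite for $p<\kappa$, by Lemma \ref{peak}. A second application of Lemma \ref{leng}, with $U_n=(B_n-1)^2$ or $(D_n-1)^2$ and $A_n=CQ_n$, proves (ii).

(iii) Take the $V_n$ attached to $B$. By Jensen's inequality,
$$\E Q_n^{1/2}\ge\Big(\sum_{j<n}\|\E V_j\|^2\Big)^{1/2}=\Big(\sum_{j=1}^ng(j)\Big)^{1/2}\to\infty .$$
So (\ref{QM}) with $p=1$ gives $\E M=\infty$. Hence $\kappa\le1$.
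\end{proof}

\subsection{The size-biased environment}

\begin{lemma}\label{spine}
\begin{itemize}
\item[(i)] If $\kappa=1$, then $\E W^q<\infty$ for $0<q<1$.
\item[(ii)] If $a<2$ and $(B_n)$ is uniformly integrable, then $\kappa\ge1/(2-a)>a$.
\end{itemize}
\end{lemma}
\begin{proof}
Define a law $\tP$ as follows. Let $0=J_0<J_1<\cdots$ have i.i.d. increments with law $K$, and put $\mathcal J=\{J_i:i\ge0\}$. Given $\mathcal J$, the $\omega_x$, $x\ge1$, are independent. They have law $\nu$ for $x\notin\mathcal J$. If $J_i-J_{i-1}=k$, then $\omega_{J_i}$ has density $\rho(k)/K(k)$ with respect to $\nu$. By (\ref{rec}) and (\ref{B}),
\begin{equation}\label{sb}
\tP(A,\,n\in\mathcal J)=\E[Z_n;A],\qquad\tP(A)=\E[B_n;A],\qquad A\in\F_n .
\end{equation}

Suppose $\kappa<\infty$, let $s>\kappa$, and take $R,\ell$ as in (\ref{low}). Stop $B$ at the first $j$ with $Z_j>R$. Since $B_j\ge Z_j$, we get
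$$\tP(M_\ell>R)\ge R\,\PP(M_\ell>R)\ge R^{1-s}.$$
Let $\mathcal E\in\F_n$ be the event that $M_\ell\circ\vartheta^x>R$ for some $0\le x\le n-\ell$. Under $\tP$, the pieces of environment on the intervals $(J_{i-1},J_i]$ are i.i.d., and $J_{(i+1)\ell}\ge J_{i\ell}+\ell$. So the sites $x=J_{i\ell}$, $0\le i<N$, provide $N$ independent trials. Therefore, for any $N\ge1$,
\begin{equation}\label{two}
\PP(\mathcal E)\le nR^{-\kappa},\qquad\tP(\mathcal E^c,\,J_{N\ell}\le n)\le\exp(-NR^{1-s}).
\end{equation}

(i) We may assume $1/a<q<1$. For large $n$ take $R=n^{1+2/(1-q)}$, $s=1+\varepsilon$ and $N=\lceil R^{2\varepsilon}\rceil$. If $J_i=n$, one of the first $i$ increments is at least $n/i$. Conditioning on the others, we see that $\tP(J_i=n)\le C_0i^{1+a}n^{-a}$. By (\ref{sb}) and (\ref{two}),
$$\E[Z_n;\mathcal E^c]\le\exp(-R^\varepsilon)+C_0(N\ell)^{2+a}n^{-a}.$$
For $\varepsilon$ small this is $O(n^{-a'})$ with $a'q>1$. H\"older's inequality gives
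$$\E Z_n^q\le\E[Z_n;\mathcal E^c]^q+(\E Z_n)^q\,\PP(\mathcal E)^{1-q}\le Cn^{-a'q}+n^{-2}.$$
Hence $\E W^q\le\sum_n\E Z_n^q<\infty$.

(ii) Suppose $\kappa<1/(2-a)$, that is, $\kappa-1<(a-1)\kappa$. Choose $s>\kappa$, $\beta\in(0,a-1)$, $\delta_2<\kappa$ and $\delta_1$ such that $s-1<\delta_1<\beta\delta_2$. Take $N=\lceil R^{\delta_1}\rceil$ and $n=\lceil R^{\delta_2}\rceil$, and let $R\to\infty$. Since $J_1$ has a finite moment of order $\beta<1$,
$$\tP(J_{N\ell}>n)\le CN\ell n^{-\beta}\to0 .$$
By (\ref{two}), $\PP(\mathcal E)\to0$ while $\E[B_n;\mathcal E]=\tP(\mathcal E)\to1$. This contradicts uniform integrability.
\end{proof}

\subsection{Divergence of $W$}

\begin{proposition}\label{div}
If $\kappa>1$, or if $a<3/2$ and $\sigma\le1$, then $W=\infty$ a.s.
\end{proposition}
\begin{proof}
It suffices to show that $\PP(W=\infty)>0$. Suppose first that the environment is balanced, so that $D_n=1$. By (C1), $\sum_{k\ge i}\rho_x(k)\le Ci\rho_x(i)$. Then (\ref{D}) and (\ref{back}) give $1\le CnZ_n^-$. Thus $Z_n\ge c/n$ a.s., and $W=\infty$.

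Suppose now that the environment is not balanced. By Lemmas \ref{four} and \ref{mart}(iii), either hypothesis forces $a<3/2$. If $\sigma\ne1$, Lemma \ref{mart} shows that $(B_n)$ is uniformly integrable, so its limit has mean one. By (\ref{B}) and dominated convergence, this limit vanishes on $\{W<\infty\}$. Hence $\PP(W=\infty)>0$.

It remains to treat $\sigma=1$, for which we use a second moment. Write $\alpha=a-1$. By (C1), $\hat u(z)\asymp(1-z)^{-\alpha}$ as $z\uparrow1$. In particular $\sum_{j\le y}u(j)\le Cy^\alpha$ for $y\ge1$, and so $\|\sum_{j\le y}\varphi_j\|\le Cy^\alpha$. Put
$$I_y=\sum_{x=0}^yZ(x,y),\qquad\Delta'_y=\sum_{k\ge1}(\rho_y(k)-K(k))I_{y-k},$$
with $I_y=0$ for $y<0$. On $\{0,1,\dots\}$ we have $I=K*I+1+\Delta'$. Therefore
$$I=u*(1+\Delta'),\qquad\Delta'_y=\sum_{0\le x<y}(1+\Delta'_x)\varphi_{y-x}(\omega_y).$$
The $\Delta'_y$ are martingale differences, so
$$\E(\Delta'_y)^2\le Cy^{2\alpha}+\sum_{x<y}g(y-x)\,\E(\Delta'_x)^2 .$$
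Let $z=e^{-1/n}$ and $\Xi=\sum_yz^yI_y$. Then $\E\Xi=\hat u(z)/(1-z)\asymp n^a$. Using $\sum_jg(j)=1$, we get
\begin{equation}\label{var}
\frac{\Var\Xi}{(\E\Xi)^2}=(1-z)^2\sum_yz^{2y}\,\E(\Delta'_y)^2\le\frac{Cn^{2\alpha-1}}{\sum_jg(j)(1-z^{2j})}.
\end{equation}
We bound the denominator from below. Since $\Var r_0>0$,
$$\Phi(z):=\Big\|\sum_jz^j\varphi_j\Big\|=\|\hat\rho(z)-\hat K(z)\|\,\hat u(z)\asymp(1-z)^{-\alpha}.$$
Fix an integer $N$ such that $\Phi(z^{N+1})\le\Phi(z)/2$ for $z$ near $1$. We have $(1-z^{Nj})^2\le N(1-z^{2j})$, so the Cauchy--Schwarz inequality gives
$$cn^{2\alpha}\le\Big\|\sum_jz^j(1-z^{Nj})\varphi_j\Big\|^2\le Cn\sum_jg(j)(1-z^{2j}).$$
Thus (\ref{var}) is bounded. By the Paley--Zygmund inequality, $\PP(\Xi\ge cn^a)\ge c$ for large $n$. Finally,
$$\sum_{y\ge0}Z(-n,y)\ge\sum_{0\le x\le y}\rho_x(x+n)Z(x,y)\ge cn^{-a}\Xi,$$
because $(1+x/n)^{-a}\ge cz^x\ge cz^y$. Hence $\PP(\sum_{y\ge n}Z_y\ge c)\ge c$ for all large $n$, and $\PP(W=\infty)>0$.
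\end{proof}

\section{Recurrence, transience and displacement}\label{s5}

\begin{proof}[Proof of Theorem \ref{t1}]
The first assertion and (i) follow from Lemma \ref{gap} and Proposition \ref{crit}. If $\kappa>0$, then $\gamma=0$, so (ii) follows from Propositions \ref{div} and \ref{crit}. In the remaining cases, either $m\ne1$ and $\kappa>0$, or $m=\kappa=1$. By Proposition \ref{off} and Lemma \ref{spine}(i),
\begin{equation}\label{mom}
\E W^q<\infty,\qquad0<q<\kappa\wedge1 .
\end{equation}
So $X_t\to+\infty$ by Proposition \ref{crit}. It remains to prove the two limits in (iii).

Given $\omega$, the pieces of the path between $T_x$ and $T_{x+1}$, $x\ge0$, are independent. Recentered at $x$, they can be written as a fixed function of $\vartheta^x\omega$ and an independent uniform variable attached to $x$. So they form a stationary ergodic sequence under $\mathbf P$. Call $x$ a cut point if $X_t\ge x$ for all $t\ge T_x$. By (\ref{esc}), this has probability $\E[1/W]>0$. Cut points therefore have positive density, and
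$$X_t\big/\max_{j\le t}X_j\to1\qquad\mathbf P\text{-a.s.}$$
Hence it suffices to study $T_n$. By the ergodic theorem and (\ref{green}),
$$\frac{T_n}n\to\mathbf ET_1=\sum_{b\le0}\E\frac{Z(b,0)}{\omega_b(1)}=\E[1/\omega_0(1)]\sum_{j\ge0}m^j .$$
This gives the speed. We now show that $\log T_n/\log n\to1/(\kappa\wedge1)$.

The total time spent below $0$ is a.s. finite. Let $L_n$ be the total time spent in $[0,n)$. By (\ref{green}), $G(0,b)\le G(b,b)\le CW(b)$. For $q$ as in (\ref{mom}), Jensen's inequality and subadditivity give
$$\mathbf EL_n^q\le\E(E_\omega L_n)^q\le Cn .$$
So $\mathbf P(L_n>n^{(1+\varepsilon)/q})\le Cn^{-\varepsilon}$. The Borel--Cantelli lemma along $n=2^j$ and monotonicity give $\limsup\log T_n/\log n\le1/(\kappa\wedge1)$.

For the lower bound we may assume $\kappa<1$, because $T_n\ge n$. Let $s>\kappa$, $\varepsilon\in(0,1)$ and $R=n^{(1-\varepsilon)/s}$. Apply (\ref{low}) in $\lfloor n/(\ell+1)\rfloor$ disjoint blocks. For large $n$, with $\PP$-probability at least $1-\exp(-n^{\varepsilon/2})$, there is $x\in[0,n)$ with $W(x,n)>R$. Given such an $\omega$, the number of visits to $x$ before $T_n$ is geometric, with mean at least $R$ by (\ref{green}). Hence $\mathbf P(T_n\le Rn^{-\varepsilon})\le Cn^{-\varepsilon}$. Use the Borel--Cantelli lemma as before, and let $\varepsilon\downarrow0$ and $s\downarrow\kappa$. We get $\liminf\log T_n/\log n\ge1/\kappa$.
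\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
In a balanced environment, $m=1$ and (\ref{rec}) gives $M=1$. So $\kappa=\infty$ and the walk is recurrent. Now let $a\ge3/2$ and let the environment be unbalanced. If $m=1$, then $\kappa=1$ by Lemmas \ref{four} and \ref{mart}(iii). So case (ii) of Theorem \ref{t1} cannot occur, which proves (i). Under the assumptions of (ii) we have $\kappa\ge1$, hence $\gamma=0$. Recurrence follows from Propositions \ref{div} and \ref{crit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By (\ref{gam}), $\gamma(\lambda)$ is nondecreasing and lower semicontinuous. It vanishes for $\lambda<1/m$, where $\E W<\infty$. It is positive for $\lambda>1/c_0$, since $Z_n\ge(\lambda c_0)^n$. Thus $\{\lambda:\gamma(\lambda)=0\}=(0,\lambda_c]$ for some $\lambda_c\in[1/m,\infty)$. For $\lambda>\lambda_c$ the speed is negative, by Proposition \ref{crit}.

If the walk is recurrent at $\lambda_c$, then $\lambda_cm=1$ by Theorem \ref{t1}, and $\E W<\infty$ for $\lambda<\lambda_c$. Otherwise $W<\infty$ a.s. at $\lambda_c$, and by monotonicity also for $\lambda<\lambda_c$. In both cases the walk tends to $+\infty$ for $\lambda<\lambda_c$. By Theorem \ref{t2}(i), the second case holds when $a\ge3/2$ and $r_0$ is not constant. By Theorem \ref{t1}, it remains to exclude $\kappa(\lambda_c)>1/a$ in the second case.

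Suppose $\kappa(\lambda_c)>1/a$. By (\ref{mom}), at $\lambda_c$ we have $\E W^q<\infty$ for some $q\in(1/a,1)$. For a general $\lambda$ and $y\ge n\ge1$, with $Z$ computed under $\nu_\lambda$, put
$$w_y=\sum_{0\le x<n}Z_x\,\lambda\rho_y(y-x),\qquad\epsilon_n(\lambda)=\sum_{y\ge n}\E w_y^q .$$
Splitting the sum at $x=n/2$, we have at $\lambda_c$
$$w_y\le C(y-n/2)^{-a}W+C(y-n+1)^{-a}\sum_{x\ge n/2}Z_x .$$
Since $aq>1$, dominated convergence gives $\epsilon_n(\lambda_c)\to0$. Fix $n$ with $\epsilon_n(\lambda_c)<1$. Each $w_y$ is a polynomial in $\lambda$ of degree at most $n$ with nonnegative coefficients. So for some $\lambda>\lambda_c$,
$$\epsilon_n(\lambda)\le(\lambda/\lambda_c)^{nq}\epsilon_n(\lambda_c)<1 .$$
For this $\lambda$ and $N>n$, decompose (\ref{rec}) at the first point $y\ge n$:
$$W(0,N)=W(0,n)+\sum_{n\le y<N}w_yW(y,N).$$
The two factors in each term are independent. Hence
$$\E W(0,N)^q\le\E W(0,n)^q+\epsilon_n(\lambda)\,\E W(0,N)^q .$$
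So $\E W^q<\infty$ at $\lambda$, which contradicts $\gamma(\lambda)>0$.
\end{proof}

\section{Stable limit}\label{s6}

In this section we prove Theorem \ref{t4}. The limit of $B_n$ gives an invariant density for the environment seen from the walk, and the limit of $D_n$ gives a harmonic coordinate.

\begin{lemma}\label{sol}
Under the assumptions of Theorem \ref{t4}, the limits $Y(x)=\lim_nB_n\circ\vartheta^x$ and $D(x)=\lim_nD_n\circ\vartheta^x$ have mean one, $\E D(0)^a<\infty$, and $\PP$-a.s.,
\begin{equation}\label{YD}
Y(x)=\sum_{k\ge1}\rho_{x+k}(k)Y(x+k),\qquad D(x)=\sum_{k\ge1}\rho_x(k)D(x-k).
\end{equation}
\end{lemma}
\begin{proof}
By Theorem \ref{t1}, $m=1$ and $\kappa>1$. If $\sigma<1$, both martingales are bounded in $L^2$. If $\sigma>1$, Lemma \ref{mart}(ii) shows that $(B_n)$ is uniformly integrable. Then $\kappa>a$ by Lemma \ref{spine}(ii), and Lemma \ref{mart}(ii) bounds both martingales in $L^a$. This proves the claims on the moments.

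Decomposing (\ref{B}) by the first step and (\ref{D}) by the last step, we get
$$B_n\ge\sum_{k\le n}\rho_k(k)\,B_{n-k}\circ\vartheta^k,\qquad D_n\ge\sum_{k<n}\rho_0(k)\,D_{n-k}\circ\vartheta^{-k}.$$
Fatou's lemma gives (\ref{YD}) with $\ge$ in place of $=$. Now $Y(x)$ depends only on $(\omega_y)_{y>x}$, and $D(x)$ only on $(\omega_y)_{y\le x}$. So both sides have mean one, and equality holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $f=Y(0)/\omega_0(1)$. Using (\ref{YD}) at $x=-1$ and $x=0$,
$$\mathcal Rf=Y(-1)+\sum_{k\ge1}\big(\rho_k(k)-\rho_k(k+1)\big)Y(k)=(1+\rho_0(1))Y(0)=f .$$
Thus Lemma \ref{koz} applies to the measure $d\mathbb Q=f\,d\PP/\E[1/\omega_0(1)]$, which is equivalent to $\PP$.

Define $h=h_\omega$ by $h(0)=0$ and $h(x+1)-h(x)=D(x)$. By the ergodic theorem, $\PP$-a.s.,
\begin{equation}\label{sub}
h(x)/x\to1\qquad\text{as }|x|\to\infty .
\end{equation}
Let $\Pi_\omega$ be the law of $h(X_1)$ under $P_\omega$. It is centered, by (\ref{gen}) and (\ref{YD}). Given the past, the increment $h(X_{j+1})-h(X_j)$ has law $\Pi_{\bar\omega_j}$.

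Put $\Gamma=D(0)\vee\sup_{k\ge1}|h(-k)|/k$. The maximal ergodic inequality gives $\E\Gamma^a<\infty$. Since $\Gamma$ is independent of $Y(0)$, also $E_{\mathbb Q}\Gamma^a<\infty$. By (C1),
\begin{equation}\label{dom}
\Pi_\omega(\{|z|>y\})\le C\Gamma^ay^{-a},\qquad y>0 .
\end{equation}
By (C2) and (\ref{sub}), as $y\to\infty$,
\begin{equation}\label{tail}
y^a\Pi_\omega((-\infty,-y))\to\omega_0(1)\xi,\qquad y^a\Pi_\omega((y,\infty))\to0 .
\end{equation}

Let $\psi$ be continuous with $|\psi(z)|\le C(z^2\wedge|z|)$, and set
$$F_n^\psi(\omega)=n\int\psi(n^{-1/a}z)\,\Pi_\omega(dz).$$
As $1<a<2$, (\ref{dom}) and (\ref{tail}) show that $|F_n^\psi|\le C\Gamma^a$ and that a.s.
$$F_n^\psi\to F^\psi:=\omega_0(1)\,\xi\int_{-\infty}^0\psi(z)\,a|z|^{-1-a}dz .$$
Note that $E_{\mathbb Q}F^\psi=\int\psi\,d\Pi$. Apply Birkhoff's theorem to $F^\psi$ and to $\sup_{n\ge N}|F_n^\psi-F^\psi|$, whose $\mathbb Q$-mean tends to $0$ as $N\to\infty$. For $\PP$-a.e. $\omega$ we obtain, $P_\omega$-a.s. and locally uniformly in $t$,
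\begin{equation}\label{char}
\frac1n\sum_{j<\lfloor nt\rfloor}F_n^\psi(\bar\omega_j)\to t\int\psi\,d\Pi .
\end{equation}
Let $\chi(z)=(-1)\vee(z\wedge1)$. We have $|F_n^\chi|\le n$. Since $\Pi_\omega$ is centered, $F_n^\chi$ is unchanged when $\chi(z)$ is replaced by $\chi(z)-z$, so also $|F_n^\chi|\le C\Gamma^a$. Hence $(F_n^\chi)^2/n$ is bounded by $C\Gamma^a$ and tends to $0$. The same argument gives
\begin{equation}\label{sq}
\frac1{n^2}\sum_{j<\lfloor nt\rfloor}F_n^\chi(\bar\omega_j)^2\to0 .
\end{equation}

We now use the limit theorem for adapted triangular arrays $(\zeta_{n,j})$ in \cite[Theorem VIII.2.29]{js}. It says that the partial sums converge in the $J_1$ topology to the L\'evy process with drift $b$ relative to $\chi$, no Gaussian part and L\'evy measure $\Pi$, provided that the following sums over $j<\lfloor nt\rfloor$ converge in probability:
\begin{itemize}
\item the conditional means of $\chi(\zeta_{n,j})$, to $bt$, locally uniformly in $t$;
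\item the conditional variances of $\chi(\zeta_{n,j})$, to $t\int\chi^2d\Pi$;
\item the conditional means of $\psi(\zeta_{n,j})$, to $t\int\psi\,d\Pi$, for $\psi$ in a countable convergence determining class of bounded continuous functions vanishing near $0$.
\end{itemize}
Take $\zeta_{n,j}=n^{-1/a}(h(X_{j+1})-h(X_j))$. By (\ref{char}) and (\ref{sq}), these conditions hold with $b=\int(\chi(z)-z)\,\Pi(dz)$. This is the drift of the centered process. So for $\PP$-a.e. $\omega$, $n^{-1/a}h(X_{\lfloor nt\rfloor})$ converges in law to the process in the theorem.

Finally, (\ref{sub}) gives $|h(x)-x|\le\varepsilon|h(x)|+C(\varepsilon,\omega)$ for every $\varepsilon>0$ and all $x$. Hence $n^{-1/a}\max_{j\le nt}|h(X_j)-X_j|\to0$ in $P_\omega$-probability. The theorem is proved.
\end{proof}

\end{document}
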